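# Binary Expansions in Single-Level Reformulations of Integer Linear Bilevel Problems: Lower Bounds and a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary linking variables, the Dantzig–Wolfe reformulation of Lefebvre and Schmidt turns a mixed-integer linear bilevel problem into a single-level problem without adding integer variables. If the $n_x$ linking variables range over $\{0,\dots,U\}$, they first have to be replaced by $L=n_x\lceil\log_2(U+1)\rceil$ bits. We study how much of this overhead can be avoided. Our model covers every exact description of the follower's optimal responses by convex constraints and integrality conditions, with no limit on the number of constraints or continuous variables. For a bounded pure-integer follower with $p$ variables, $m_y$ constraints, and integer coefficients of absolute value at most $\Delta$, we prove that $O(p^{10}2^p\log(m_y\log\Delta))$ additional integer variables suffice. Conversely, $\Omega(\varepsilon2^p\log\log U)$ can be necessary for $6\le p\le(1-\varepsilon)\log_2\log_2U$, with $m_y\le 2^p$ and $\Delta=O(U^2)$. If $m_y$ and $\log\Delta$ are polynomial in $L$, there is a threshold at $p\approx\log_2L$. For $p\le(1-\varepsilon)\log_2L$, only $o(L)$ additional integer variables are needed. For $p\le\log_2L+O_\varepsilon(1)$ and large $U$, as many as $(1-\varepsilon)L$ can be necessary. No complexity-theoretic assumption is used.

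*2020 Mathematics Subject Classification.* 90C10, 90C11, 90C46, 52C07.

*Key words and phrases.* Bilevel optimization, Single-level reformulations, Binary expansions, Mixed-integer convex representability, Geometry of numbers.

## 1. Introduction

In a bilevel problem, a leader optimizes over the optimal responses of a follower. To hand such a problem to a mixed-integer solver, one has to express the follower's optimality by constraints, which usually requires new integer variables. If the follower solves a linear problem, one binary variable per constraint is enough (Fortuny-Amat and McCarl 1981; Buchheim 2023).

Lefebvre and Schmidt (2025) treat mixed-integer followers by a Dantzig–Wolfe convexification. Their mixed-integer linear problem (MILP) has exponentially many constraints but no new integer variables. The argument requires binary linking variables. Bounded integer linking variables are handled by a binary expansion, as in other recent work (Vasquez et al. 2026). The authors point out that this tends to produce large and difficult models; see also Owen and Mehrotra (2002). We ask whether a better reformulation could avoid this step.

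Basu et al. (2021) characterize the sets that bilevel problems can represent, whereas we count the integer variables needed to represent them. Lubin et al. (2022) introduce the parity argument on which our lower bounds rest. Cevallos et al. (2018) bound the number of integer variables in formulations of limited size.

The closest upper bound comes from the partitioning theorem of Kannan (1992), as strengthened by Eisenbrand and Shmonin (2008, Theorem 4.1) and applied to bilevel problems by Köppe et al. (2010); see Bach et al. (2024) for a recent account. Selecting a region of this partition by binary variables leads to $p^{O(p)}\log(m_y\log\Delta)$ additional integer variables. The first factor contains a product of $p$ flatness constants and is thus at least $p!$. This bound therefore beats a binary expansion with $L$ bits only if $p=O(\log L/\log\log L)$.

Our results concern reformulations that describe the follower's optimal responses exactly and have a convex continuous relaxation. They are as follows.

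(i) A knapsack follower with two variables and one linking variable can require $\log\log U-O(1)$ additional integer variables. Hence, no bound in terms of the dimensions alone exists.

(ii) For $6\le p\le(1-\varepsilon)\log\log U$, a pure-integer follower with $p$ variables can require $\Omega(\varepsilon2^p\log\log U)$ additional integer variables. For large $U$, a follower with $\log L+O_\varepsilon(1)$ variables can require $(1-\varepsilon)L$.

(iii) The absence of integer points from a rational polytope in $\mathbb R^p$ can be certified by $O(p^72^p)$ dual multiplier vectors, each of which is rounded only once. This takes over the role of strong duality.

(iv) Every bounded pure-integer follower admits a MILP reformulation with $O(p^{10}2^p\log(m_y\log\Delta))$ additional integer variables. The constant is absolute, so $p$ may grow with the instance. The result extends to mixed-integer followers, with a bound that grows linearly in the number of continuous variables.

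(v) Consequently, for pure-integer followers with $m_y$ and $\log\Delta$ polynomial in $L$ and large $U$, the binary expansion becomes optimal in the worst case at $p=(1+o(1))\log L$.

The reformulation in (iv) may have very many constraints, and we do not claim that it is practical. Its purpose is to show that the lower bounds are nearly best possible.

Section 2 fixes the model. Section 3 treats the two-variable example, and Section 4 amplifies it to the general lower bounds. We derive the certificate in Section 5 and turn it into a reformulation in Section 6.

## 2. Problem Statement

We study the optimistic bilevel problem

$$\min_{x\in X,\,y}\quad c^\top x+d^\top y\tag{1a}$$
$$\text{s.t.}\quad Ax+By\ge a,\tag{1b}$$
$$y\in\operatorname*{arg\,min}_{y'\in Y}\{f^\top y'\colon Cx+Dy'\ge b\}\tag{1c}$$

under the following standing assumption.

**Assumption 1.** *We have $X=\{0,\dots,U\}^{n_x}$ and $Y=\mathbb Z^p\times\mathbb R^{n_c}$ with $p\ge1$. The data $C,D,b,f$ are integer, and the follower's feasible set is bounded for each $x\in X$.*

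The follower is *pure-integer* if $n_c=0$. We write $m_y$ for the number of its constraints and $\Delta\ge4$ for a bound on the absolute values of the entries of $D$ and $f$. Logarithms are to base two, and $L:=n_x\lceil\log(U+1)\rceil$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript is shown. Let $\mathcal R$ be the set of all $(x,y)\in X\times Y$ that satisfy (1c).

**Definition 1.** *A single-level reformulation with $r$ additional integer variables is a convex set $Q$ such that*
$$\mathcal R=\{(x,y)\in X\times Y\colon(x,y,z)\in Q\text{ for some }z\in\mathbb Z^r\}.$$
*It is a MILP reformulation if $Q$ is a rational polytope. The smallest $r$ over all single-level reformulations is denoted by $r^*$.*

Auxiliary continuous variables are free in this model, since projecting them out preserves convexity. The model captures reformulations that replace (1c) without using the leader's objective and constraints. It does not cover transformations that preserve only the optimal value of (1).

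**Remark 1.** *The constraints of Corollary 1 in Lefebvre and Schmidt (2025) give $r^*=0$ for $U=1$, and thus $r^*\le L$ in general. If the follower's optimal values lie in $[\ell,u]$, their linearization only needs a dual solution with $\|\lambda\|_\infty\le u-\ell$, and $\lambda=(u-\ell)(2x-1)$ is one. The $\ell_1$-norm in their Proposition 3 has to be replaced by this norm: for the value function $x_1\cdots x_{n_x}$, every optimal dual solution at $x=(1,\dots,1)$ has $\lambda_i\ge1$ for all $i$.*

Our lower bounds use the following version of the midpoint lemma of Lubin et al. (2022).

**Lemma 1.** *Let the follower be pure-integer. Suppose that $\mathcal R$ contains $N$ points that are congruent modulo $2$ and whose pairwise midpoints are not in $\mathcal R$. Then, $r^*\ge\log N$.*

*Proof.* Extend each point to some $(x,y,z)\in Q$ with $z\in\mathbb Z^r$. If $2^r<N$, two of the vectors $z$ are congruent modulo $2$. The midpoint of the two extended points is integer and lies in $Q$. Its projection is then in $\mathcal R$, a contradiction. □

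**Remark 2.** *It matters that $z$ may be a general integer vector. Consider the follower*
$$\min\{y_1\colon|x-2y_2|\le Uy_1,\ y_1\in\{0,1\},\ y_2\in\{0,\dots,U\}\}.$$
*Here, $(x,1,0)\in\mathcal R$ if and only if $x$ is odd. By convexity, two odd values of $x$ cannot share a vector $z$. Thus, at least $\log U-1$ additional variables are needed if all of them are binary.*

## 3. A Follower with Two Variables

Let $\alpha=(\alpha_1,\alpha_2)$ consist of consecutive Fibonacci numbers $\alpha_1<\alpha_2$. We let the leader choose the capacity in the knapsack problem

$$\max\{\alpha^\top y\colon\alpha^\top y\le x,\ y\in\mathbb Z^2_{\ge0}\}.\tag{2}$$

A pair $(T,s)$ of positive integers is called *free* if no $y\in\mathbb Z^2_{\ge0}$ satisfies

$$1\le\alpha^\top y-(\alpha_1+\alpha_2)T\le s.\tag{3}$$

Equivalently, $(T,T)$ is an optimal response to $x=(\alpha_1+\alpha_2)T+s$. The next lemma exploits that the free pairs are roughly those below a hyperbola.

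**Lemma 2.** *Let $N\ge1$ and choose $\alpha_2$ with $48\cdot128^{N-1}\le\alpha_2\le96\cdot128^{N-1}$. For $i=0,\dots,N-1$, let*
$$T_i=2\cdot128^i,\qquad s_i=2\cdot128^{N-1-i}.$$
*Then, every pair $(T_i,s_i)$ is free, but the midpoint of two distinct pairs is not. Moreover, $(\alpha_1+\alpha_2)T_i+s_i<2^{14N}$.*

*Proof.* A suitable $\alpha_2$ exists because consecutive Fibonacci numbers differ by a factor of at most two. The last claim is immediate.

Let $(T,s)=(T_i,s_i)$, so that $12Ts\le\alpha_2$. Suppose that $y$ satisfies (3), and set $u=y-(T,T)\ne0$ and $e=\alpha^\top u\in[1,s]$. From $u_1\ge-T$ and $\alpha_1u_1\le s+\alpha_2T$, we get $|u_1|\le3T$. Substituting $\alpha_2u_2=e-\alpha_1u_1$ gives
$$\alpha_2^2(u_2^2-u_1u_2-u_1^2)=e^2-(2\alpha_1+\alpha_2)u_1e+(\alpha_1^2+\alpha_1\alpha_2-\alpha_2^2)u_1^2.$$
The bracket on the left is a nonzero integer because $\sqrt5$ is irrational. The last bracket is $\pm1$ by Cassini's identity. Hence,
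$$\alpha_2^2\le s^2+9\alpha_2Ts+9T^2\le\left(\tfrac1{144}+\tfrac34+\tfrac1{16}\right)\alpha_2^2,$$
which is impossible.

Now let $(T,s)$ be the midpoint of the pairs with indices $i<j$. Then, $T<\alpha_2$ and $Ts\ge128^{j}\cdot128^{N-1-i}\ge\alpha_2$. The numbers $0,\alpha_1,\dots,T\alpha_1$ are distinct modulo $\alpha_2$. Two cyclically adjacent residues thus differ by some $e$ with $1\le e\le\alpha_2/(T+1)\le s$. This means that $e=\alpha^\top u$ for an integer vector $u$ with $|u_1|\le T$. Since $u_2=(e-\alpha_1u_1)/\alpha_2\ge-T$, the point $y=(T,T)+u$ is nonnegative and satisfies (3). □

**Theorem 1.** *For every $U\ge2^{14}$, there are weights $\alpha_1,\alpha_2\le U$ for which the follower (2) has*
$$r^*\ge\log\left\lfloor\tfrac1{14}\log U\right\rfloor.$$

*Proof.* Use Lemma 2 with $N=\lfloor\frac1{14}\log U\rfloor$. The points $((\alpha_1+\alpha_2)T_i+s_i,T_i,T_i)$ have even entries and satisfy the hypothesis of Lemma 1. □

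## 4. Lower Bounds for Followers with More Variables

A follower can use $k$ binary variables to inspect any one of $2^k$ digits of the leader's decision. A reformulation has to account for all of these digits at once. Related devices appear in Dash et al. (2014), who place independent lattice-free sections over the vertices of a cube, and in the hardness proofs of Nguyen and Pak (2022) and Jansen et al. (2025), who store many data items in a few large integers.

Fix a base $G\ge2$. A *test* is a system of $\nu$ linear inequalities in a digit $w\in\{0,\dots,G-1\}$ and a vector $u\in\{0,\dots,G\}^{n_u}$. Its coefficients and right-hand sides are integers of absolute value at most $G$. A digit is *detected* if the system is solvable in $u$.

**Lemma 3.** *Let a test and a set $W$ of even digits be given. Suppose that no element of $W$ is detected but the average of any two distinct elements is. Let $\kappa\ge1$ satisfy $G^\kappa\le U+1$, and set $k=\lceil\log(n_x\kappa)\rceil$. Then, there is a pure-integer follower with*
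$$p=k+n_u+3,\qquad m_y=2^{k+1}+\nu+2p,\qquad\Delta=(n_u+2)(U+1)^2$$
*and $r^*\ge n_x\kappa\log|W|$.*

*Proof.* Choose a surjective map $\tau\mapsto(i(\tau),j(\tau))$ from $\{0,1\}^k$ to the digit positions $\{1,\dots,n_x\}\times\{0,\dots,\kappa-1\}$. Besides $w$ and $u$, the follower controls $\sigma\in\{0,1\}^k$, $v\in\{0,\dots,U\}$, and $\xi\in\{0,1\}$. It minimizes $\xi$ subject to the inequalities of the test, each relaxed by $\Delta\xi$, and
$$-\Delta\|\sigma-\tau\|_1\le x_{i(\tau)}-G^{j(\tau)}(Gv+w)\le G^{j(\tau)}-1+\Delta\|\sigma-\tau\|_1,\quad\tau\in\{0,1\}^k.$$
For fixed $\tau$, the term $\|\sigma-\tau\|_1$ is affine in the binary vector $\sigma$.

By the choice of $\Delta$, the constraints with $\tau\ne\sigma$ are redundant, and so is the test if $\xi=1$. The constraints with $\tau=\sigma$ say that $Gv+w=\lfloor x_{i(\sigma)}/G^{j(\sigma)}\rfloor$, i.e., $w$ is the selected digit. The optimal value is thus $0$ if one of the $n_x\kappa$ digits is detected, and $1$ otherwise.

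Consider the $|W|^{n_x\kappa}$ decisions with $x_i=\sum_{j<\kappa}w_{ij}G^j$ and all $w_{ij}\in W$. Each has an optimal response with $\sigma=0$, $u=0$, and $\xi=1$. The values $x$, $v$, and $w$ are even, so the resulting points of $\mathcal R$ are congruent modulo $2$. The midpoint of two such decisions is their digitwise average and has a detected digit. Hence, $\xi=1$ is not optimal there, and Lemma 1 applies. □

We first use the knapsack example as a test.

**Theorem 2.** *Let $p\ge6$ and $\log U\ge2^{p-2}$. There is a pure-integer follower with one linking variable, $p$ variables, $m_y\le2^p$, and $\Delta=5(U+1)^2$ for which*
$$r^*\ge2^{p-6}\log\left\lfloor2^{2-p}\log U\right\rfloor.$$
*In particular, $r^*\ge\varepsilon2^{p-6}\log\log U$ if $p\le(1-\varepsilon)\log\log U$.*

*Proof.* Let $N=\lfloor2^{2-p}\log U\rfloor$, $G_0=2^{7N}$, $G=G_0^2$, and $\kappa=2^{p-6}$. Then, $G^\kappa\le U$. Take $\alpha$, $T_i$, and $s_i$ from Lemma 2.

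The test has the variables $u=(T,y_1,y_2)$. With $s$ standing for $w-G_0T$, it consists of $0\le s\le G_0-1$ and (3). Let $W=\{s_i+G_0T_i\colon0\le i<N\}$. By Lemma 2, no element of $W$ is detected and all averages of distinct elements are. Its last claim ensures that the required solutions satisfy $y_1,y_2\le G$. Lemma 3 completes the proof. □

**Remark 3.** *A term of order $2^p\log m_y$ is also unavoidable. Let $N\ge2$, $G_0=2N$, $G=G_0^3$, and $I=\{0,2,\dots,2N-2\}$. With a single variable $T$ and $s=w-G_0T$, use the test*
$$0\le s\le G_0-1,\qquad T\ge2is-i^2+1\quad\text{for all }i\in I,$$
*and $W=\{i+G_0i^2\colon i\in I\}$. The pair $(s,T)=(i,i^2)$ violates inequality $i$. The average of two distinct such pairs satisfies $T\ge s^2+1$ and is detected. For $p\ge4$, Lemma 3 with $U=G-1$, $\kappa=1$, and $n_x=2^{p-4}$ gives $r^*\ge2^{p-4}\log N$ with $m_y=N+O(2^p)$ and $\Delta=O(N^6)$.*

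A denser set of digits shows that almost every bit of the binary expansion can be necessary.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a number $U_0$ with the following property. For all $U\ge U_0$ and $n_x\ge1$, there is a pure-integer follower with*
$$p\le\log L+O_\varepsilon(1),\qquad m_y=O_\varepsilon(L),\qquad\Delta=O_\varepsilon(U^2)$$
*and $r^*\ge(1-\varepsilon)L$.*

*Proof.* By Behrend (1946), the even numbers in $[0,2^\ell)$ contain a set $W$ without three-term arithmetic progressions such that $\log|W|\ge\ell-O(\sqrt\ell)$. Fix $\ell$ with $\log|W|\ge(1-\varepsilon/2)\ell$, and let $G=2^\ell$.

The test requires $u\in\{0,1\}^\ell$ to be the binary representation of $w$ and to have Hamming distance at least one from the representation of each element of $W$. It detects exactly the digits outside $W$, which include all averages of distinct elements of $W$.

Apply Lemma 3 with $\kappa=\lfloor\log(U+1)/\ell\rfloor$. For large $U$, we have $n_x\kappa\ell\ge(1-\varepsilon/2)L$, and hence $r^*\ge(1-\varepsilon)L$. The bounds on $p$ and $m_y$ follow from $n_x\kappa\le L$. □

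## 5. A Dual Certificate for Integer Infeasibility

We now turn to the upper bound. A response is optimal if the set of better responses contains no integer point, so we need a certificate for this property that uses few roundings. A branching tree built from the flatness theorem has up to $p^{O(p)}$ nodes, each with its own rounding. We show that roughly $2^p$ roundings can serve all branches.

Let $E\in\mathbb Z^{m\times p}$ have entries of absolute value at most $\Delta$, and suppose that $P(\beta):=\{y\in\mathbb R^p\colon Ey\le\beta\}$ is bounded for all $\beta$. In particular, $E$ has full column rank. We fix $\beta\in\mathbb Z^m$ and write $P=P(\beta)$ and $s(y)=\beta-Ey$.

A *multiplier* is a vector $\mu\in\mathbb Q^m$ for which $g_\mu:=E^\top\mu$ is integer. It defines the affine function
$$h_\mu(y):=\sum_{i=1}^m|\mu_i|s_i(y),$$
which is nonnegative on $P$. Since $g_\mu^\top y=\mu^\top\beta-\mu^\top s(y)$, we have

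$$|g_\mu^\top y-\mu^\top\beta|\le h_\mu(y)\quad\text{for all }y\in P.\tag{4}$$

Thus, $g_\mu^\top y$ takes few integer values on the part of $P$ where $h_\mu$ is small. For $y\in P$, we also use the seminorm

$$\|g\|_y:=\min\Big\{\sum_i|\mu_i|s_i(y)\colon E^\top\mu=g,\ \mu\in\mathbb R^m\Big\}=\max\{g^\top u\colon-s(y)\le Eu\le s(y)\},\tag{5}$$

where the equality is linear duality.

We need four standard facts; see Kannan and Lovász (1988) for (F1) and Cassels (1959) for (F2) and (F3).

- **(F1)** There is a positive integer $\omega=O(p^2)$ with the following property. Let $\Lambda$ be a lattice of rank between $1$ and $p$, and let $K$ be a compact convex subset of its span with $K\cap\Lambda=\emptyset$. Then, some nonzero linear form on this span is integer on $\Lambda$ and varies by at most $\omega$ on $K$.
- **(F2)** If $v_1,\dots,v_k$ are linearly independent vectors in a lattice of rank $k$, the lattice has a basis contained in $\sum_i[0,1]v_i$.
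- **(F3)** For a rational subspace $V$, every basis of $V\cap\mathbb Z^p$ extends to a basis of $\mathbb Z^p$. Hence, a linear form on $V$ that is integer on $V\cap\mathbb Z^p$ is induced by an integer vector. Moreover, $y+V^\perp$ contains an integer point if $g^\top y\in\mathbb Z$ for all $g\in V\cap\mathbb Z^p$.
- **(F4)** (Minkowski–Radon) If an affine function $h$ is nonnegative on a compact convex set $K\subseteq\mathbb R^p$ with centroid $\bar y$, then $h\le(p+1)h(\bar y)$ on $K$.

The first lemma shows that a short list of multipliers suffices for all right-hand sides. It uses the dyadic classification of Hayes and Larman (1983).

**Lemma 4.** *There is a set $\mathcal N$ of multipliers that depends only on $E$, satisfies*
$$|\mathcal N|\le m+pm^p(2+p\log(p\Delta))^p,$$
*and has the following property. For all $\beta$, $y\in P(\beta)$, and $g\in\mathbb Z^p$, the vector $g$ is an integer combination of at most $2p$ vectors $g_\mu$ with $\mu\in\mathcal N$ and $h_\mu(y)\le2p\|g\|_y$.*

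*Proof.* Let $I$ index $p$ linearly independent rows of $E$, and let $\delta=|\det E_I|\le(p\Delta)^p$. Every multiplier supported on $I$ has entries in $\delta^{-1}\mathbb Z$. Classify those with entries in $(-1,1)$ by the numbers of binary digits of $\delta|\mu_i|$ for $i\in I$, where zero has no digits. There are at most $(2+\log\delta)^p$ classes. Within a class, corresponding entries agree in absolute value up to a factor of two.

Each class generates a lattice of multipliers. By (F2), this lattice has a basis whose elements are combinations of at most $p$ class members with coefficients in $[0,1]$. Let $\mathcal N$ consist of these bases, for all $I$ and all classes, and of the unit vectors $e_1,\dots,e_m$.

Given $y$ and $g$, take a basic optimal solution $\mu$ of the minimization problem in (5). It is supported on some set $I$ as above. Write $\mu=\mu'+\mu''$, where $\mu'$ is obtained by rounding toward zero. The vector $\mu'$ is an integer combination of at most $p$ unit vectors $e_i$, each with $|\mu_i|\ge1$ and hence $h_{e_i}(y)\le\|g\|_y$.

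The multiplier $\mu''$ belongs to one of the classes and is an integer combination of its basis. The $i$th entry of each basis element has absolute value at most $2p|\mu''_i|\le2p|\mu_i|$. This gives the claimed bound. □

Next, we use flatness to enlarge a subspace spanned by short vectors.

**Lemma 5.** *Let $P\cap\mathbb Z^p=\emptyset$ and $y\in P$. Let $V$ be spanned by integer vectors of seminorm $\|\cdot\|_y$ at most $\theta$. If $y+V^\perp$ contains an integer point, then there is a vector $g\in\mathbb Z^p\setminus V$ with $\|g\|_y\le\omega+p\theta$.*

*Proof.* We have $V^\perp\ne\{0\}$ because $y$ is not integer. Let $K=\{u\in V^\perp\colon-s(y)\le Eu\le s(y)\}$. Then, $y+K\subseteq P$ contains no integer point. We apply (F1) in $y+V^\perp$, with an integer point as the origin. Together with (F3) and $0\in K$, this yields $g_0\in\mathbb Z^p\setminus V$ with $g_0^\top u\le\omega$ on $K$.

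By linear duality, $\max_{u\in K}g_0^\top u=\min_{v\in V}\|g_0+v\|_y$. Express a minimizer $v$ in a basis of $V$ taken from the given short vectors, and round its coefficients down. This changes the seminorm by at most $p\theta$ and makes $g_0+v$ integer. □

The factor $2^p$ enters through the following covering lemma. It combines a parity argument of Harborth (1973) with sampling in the style of Haussler and Welzl (1987). By a halfspace we mean a set $\{y\colon H(y)\le0\}$ with $H$ affine and possibly constant.

**Lemma 6.** *Let at most $N$ pairs $(y_i,\rho_i)\in\mathbb R^p\times\mathbb Z^p$ be given, and let $t$ be a power of two with $t>(p+1)\log(N+1)$. Let $\mathcal H$ be a family of halfspaces. Suppose that, whenever $\rho_{i_1},\dots,\rho_{i_t}$ have an integer average, some member of $\mathcal H$ contains $y_{i_1},\dots,y_{i_t}$. Here, indices may repeat. Then, at most $6\cdot2^pt$ members of $\mathcal H$ cover all points $y_i$.*

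*Proof.* Any $2^p(t-1)+1$ integer vectors include $t$ with an integer average. This is trivial for $t=1$. Otherwise, pair off congruent vectors modulo $2$ until at most $2^p$ remain. This gives at least $2^p(t/2-1)+1$ integer midpoints, to which we apply induction.

Let $J$ be a nonempty set of indices and $\eta=2^{-p}/6$. We claim that some member of $\mathcal H$ covers at least an $\eta$-fraction of $J$. Draw $n=2^pt$ indices from $J$ independently and uniformly. A fixed subset of size less than $\eta|J|$ receives at least $t$ draws with probability at most
$$\binom nt\eta^t\le(e/6)^t<2^{-t}.$$
Halfspaces have Vapnik–Chervonenkis dimension $p+1$, so they cut out at most $(N+1)^{p+1}<2^t$ subsets of $J$. Hence, there is an outcome in which every halfspace that receives $t$ draws covers at least an $\eta$-fraction of $J$. For some $t$ of the draws, the vectors $\rho_i$ have an integer average, and the hypothesis proves the claim.

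Apply the claim repeatedly to the uncovered indices. After $t/\eta$ steps, at most $Ne^{-t}<1$ remain. □

We can now state the certificate.

**Theorem 4.** *There are positive integers $r=O(p^72^p)$ and $\theta,q\le(2p)^{O(p)}$, depending only on $p$, with the following property. If $P\cap\mathbb Z^p=\emptyset$, there is a set $\mathcal M\subseteq\mathcal N$ with $|\mathcal M|\le r$ such that, for every $y\in P$ and $\rho\in\mathbb Z^p$, some $\mu\in\mathcal M$ satisfies*
$$h_\mu(y)\le\theta\qquad\text{and}\qquad g_\mu^\top(y-\rho)\notin q\mathbb Z.$$

*Proof.* For a power of two $t$, set
$$\gamma=4p^3(p+1)(\omega+p)t,\quad r_0=24p^22^pt,\quad r=(p+1)r_0,\quad N=\big(r(2\gamma^p+1)\big)^p.$$
Since $\log(N+1)=O(p^2\log(2pt))$, we can choose $t=O(p^4)$ such that $t>(p+1)\log(N+1)$. Let $\theta=\gamma^{p+1}$ and $q=t^{p+1}$.

Given $\mathcal M\subseteq\mathcal N$, we say that $(y,\rho)\in P\times\mathbb Z^p$ *survives $\mathcal M$ at level $k$* if
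$$g_\mu^\top(y-\rho)\in t^k\mathbb Z\quad\text{for all }\mu\in\mathcal M\text{ with }h_\mu(y)\le\gamma^k.$$
We also define
$$V_k(y,\mathcal M):=\operatorname{span}\{g_\mu\colon\mu\in\mathcal M,\ h_\mu(y)\le\gamma^k\}.$$
We prove the following statement for $k=0,\dots,p+1$.

> $(\mathrm S_k)$ There is a set $\mathcal M\subseteq\mathcal N$ with $|\mathcal M|\le kr_0$ such that $\dim V_k(y,\mathcal M)\ge k$ for every pair $(y,\rho)$ that survives $\mathcal M$ at level $k$.

Statement $(\mathrm S_0)$ holds with $\mathcal M=\emptyset$. Statement $(\mathrm S_{p+1})$ means that no pair survives, which is the theorem. Let $\mathcal M$ satisfy $(\mathrm S_k)$ for some $k\le p$.

*Step 1: The critical flats.* Call $(y,\rho)$ *critical* if it survives $\mathcal M$ at level $k+1$ and $\dim V_{k+1}(y,\mathcal M)\le k$. Such a pair also survives at level $k$. By $(\mathrm S_k)$, the spaces $V_k(y,\mathcal M)$ and $V_{k+1}(y,\mathcal M)$ coincide and have dimension $k$. We call $F=y+V_k(y,\mathcal M)^\perp$ a *critical flat* and write $V_F=V_k(y,\mathcal M)$.

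A critical flat is given by $k$ equations $g_\mu^\top y=j$ with $\mu\in\mathcal M$ and $j\in\mathbb Z$. By (4), we have $|j-\mu^\top\beta|\le\gamma^k$. Thus, there are at most $N$ critical flats.

We say that $F$ is of the *first kind* if it contains an integer point, and then we let $\rho_F$ be such a point. Otherwise, $F$ is of the *second kind*, and we let $\rho_F$ be the vector $\rho$ of a critical pair that defines $F$. Let $y_F$ be the centroid of $P\cap F$. For every $\mu\in\mathcal M$, we have

$$h_\mu(y_F)\le\frac{\gamma^{k+1}}{p+1}\quad\Longrightarrow\quad g_\mu\in V_F\ \text{ and }\ g_\mu^\top(y_F-\rho_F)\in t^{k+1}\mathbb Z.\tag{6}$$

To see this, let $(y,\rho)$ be a critical pair that defines $F$, with $\rho=\rho_F$ for the second kind. By (F4), $h_\mu(y)\le\gamma^{k+1}$, and so $g_\mu\in V_F$. Hence, $g_\mu^\top(y_F-\rho_F)$ equals $0$ for the first kind and $g_\mu^\top(y-\rho)\in t^{k+1}\mathbb Z$ for the second.

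*Step 2: Common multipliers for $t$ flats.* Let $F_1,\dots,F_t$ be critical flats of the same kind such that the average $\bar\rho$ of the vectors $\rho_{F_i}$ is integer. Let $\bar y\in P$ be the average of the points $y_{F_i}$.

Suppose that $\mu\in\mathcal M$ satisfies $h_\mu(\bar y)\le\gamma^k$. Since $h_\mu$ is affine and nonnegative on $P$, we get $h_\mu(y_{F_i})\le t\gamma^k\le\gamma^{k+1}/(p+1)$ for all $i$. By (6), $g_\mu$ lies in every $V_{F_i}$, and averaging gives $g_\mu^\top(\bar y-\bar\rho)\in t^k\mathbb Z$.

Thus, $(\bar y,\bar\rho)$ survives at level $k$, and $V:=V_k(\bar y,\mathcal M)$ is contained in every $V_{F_i}$. By $(\mathrm S_k)$, we have $\dim V\ge k$, so that $V=V_{F_i}$ for all $i$.

The space $V$ is spanned by integer vectors of seminorm $\|\cdot\|_{\bar y}$ at most $\gamma^k$. By (F2), $V\cap\mathbb Z^p$ has a basis of seminorm at most $p\gamma^k$. If the flats are of the first kind, then $\bar\rho\in\bar y+V^\perp$, and we add the vector outside $V$ from Lemma 5. In both cases, we have at most $p$ integer vectors of seminorm at most $(\omega+p)\gamma^k$.

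Applying Lemma 4 to each of them gives a set $\mathcal G\subseteq\mathcal N$ with $|\mathcal G|\le2p^2$ and the following properties.

- (a) The lattice generated by $\{g_\mu\colon\mu\in\mathcal G\}$ contains $V\cap\mathbb Z^p$.
- (b) For flats of the first kind, this lattice has rank at least $k+1$.
- (c) The function $H=\sum_{\mu\in\mathcal G}h_\mu$ satisfies $H(\bar y)\le4p^3(\omega+p)\gamma^k$.

Since $H(y_{F_i})\le tH(\bar y)$, all points $y_{F_i}$ lie in the halfspace

$$\{y\colon H(y)\le\gamma^{k+1}/(p+1)\}.\tag{7}$$

*Step 3: Covering all flats.* Apply Lemma 6 to the pairs $(y_F,\rho_F)$ and the halfspaces (7), separately for each kind. This selects at most $12\cdot2^pt$ halfspaces. Let $\mathcal M'$ be the union of $\mathcal M$ and the corresponding sets $\mathcal G$. Then, $|\mathcal M'|\le(k+1)r_0$.

Suppose that $(y,\rho)$ survives $\mathcal M'$ at level $k+1$ and that $V':=V_{k+1}(y,\mathcal M')$ has dimension at most $k$. Then, the pair is critical. Let $F$ be its flat. The point $y_F$ lies in a halfspace selected for the kind of $F$, with associated $V$ and $\mathcal G$. By (F4), $h_\mu(y)\le\gamma^{k+1}$ for all $\mu\in\mathcal G$. Hence, $g_\mu\in V'$ and $g_\mu^\top y\in\mathbb Z$ for all $\mu\in\mathcal G$.

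If $F$ is of the first kind, this contradicts (b). If $F$ is of the second kind, $V'$ contains the $k$-dimensional spaces $V$ and $V_F$, so that $V=V_F$. By (a), $g^\top y\in\mathbb Z$ for all $g\in V_F\cap\mathbb Z^p$. By (F3), $F$ contains an integer point, which is again a contradiction. This proves $(\mathrm S_{k+1})$. □

## 6. A Single-Level Reformulation with Few Integer Variables

The certificate of Theorem 4 depends on $\beta$. We now show that the right-hand sides can be grouped into polyhedral families that share a certificate. For $E$ as in Section 5, let
$$\mathcal I(E):=\{\beta\in\mathbb Z^m\colon P(\beta)\cap\mathbb Z^p=\emptyset\}.$$

**Proposition 5.** *Let $m\le2^{p+1}$. There are rational polyhedra $\Pi_1,\dots,\Pi_J\subseteq\mathbb R^{m+r}$ with $r=O(p^72^p)$ and $\log J=O(p^{10}2^p\log\log\Delta)$ such that*
$$\mathcal I(E)=\bigcup_{j=1}^J\{\beta\in\mathbb Z^m\colon(\beta,z)\in\Pi_j\text{ for some }z\in\mathbb Z^r\}.$$

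*Proof.* Take $r,\theta,q$ from Theorem 4 and set $R=\theta+q$. Fix $\mathcal M\subseteq\mathcal N$ with $|\mathcal M|\le r$. For $z\in\mathbb Z^{\mathcal M}$, let $\psi_\mu(y)=g_\mu^\top y-qz_\mu$. Call $(\beta,z)$ *valid* if, for all $y\in P(\beta)$ and $\rho\in\mathbb Z^p$, some $\mu\in\mathcal M$ satisfies
$$|\psi_\mu(y)|\le R\qquad\text{and}\qquad\psi_\mu(y)-g_\mu^\top\rho\notin q\mathbb Z.$$

Validity implies $\beta\in\mathcal I(E)$, because an integer point $y\in P(\beta)$ would violate the condition with $\rho=y$. Conversely, let $\beta\in\mathcal I(E)$, take $\mathcal M$ from Theorem 4, and set $z_\mu=\lfloor\mu^\top\beta/q\rfloor$. Then, $(\beta,z)$ is valid by (4).

For fixed $\mathcal M$, consider the following affine functions of $y$:
$$\beta_i-E_iy\quad(i=1,\dots,m),\qquad\psi_\mu(y)-j\quad(\mu\in\mathcal M,\ j=-R,\dots,R).$$
There are at most $n:=m+r(2R+1)$ of them. Their signs at $y$ determine whether $y\in P(\beta)$ and whether $|\psi_\mu(y)|\le R$. In the latter case, they also determine whether $\psi_\mu(y)$ is an integer, and which one. Validity thus depends only on which sign vectors are attained on $\mathbb R^p$.

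The linear parts of these functions do not depend on $(\beta,z)$. Up to scaling, they have at most $n^{p+1}$ linear dependencies of minimal support, which we scale to be integer. Applying such a dependency to the constant terms gives an integer affine function of $(\beta,z)$, which we call a *circuit form*.

By Motzkin's transposition theorem, a sign vector is not attained if and only if some linear dependency certifies this. Every dependency is a sign-compatible sum of minimal ones, and one summand of a certificate is again a certificate. Hence, validity depends only on the signs of the circuit forms.

An arrangement of $M$ hyperplanes in $\mathbb R^{m+r}$ has at most $(2M+1)^{m+r}$ faces. The circuit forms therefore have at most $(2n^{p+1}+1)^{m+r}$ sign patterns. The integer points with a given pattern are those of a rational polyhedron, since strict inequalities can be tightened by one. We keep the polyhedra whose integer points are valid, for all $\mathcal M$, and pad $z$ to length $r$. This gives
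$$J\le(|\mathcal N|+1)^r(2n^{p+1}+1)^{m+r}.$$
The claim follows from $\log(|\mathcal N|+1)=O(p^2+p\log\log\Delta)$ and $\log n=O(p^2)$. □

We are ready to prove the upper bound. It depends neither on $n_x$ nor on $U$.

**Theorem 6.** *Under Assumption 1, there is a MILP reformulation with*
$$O\Big(p^{10}2^p\big((n_c+1)\log(m_y+1)+\log\log\Delta\big)\Big)$$
*additional integer variables.*

*Proof.* Let $T$ be an integer bound on $\|y\|_\infty$ for all feasible responses to all $x\in X$. A feasible response $y$ is optimal if and only if no $y'\in Y$ satisfies

$$Cx+Dy'\ge b,\qquad f^\top y'<f^\top y.\tag{8}$$

We first eliminate the continuous part of $y'$. By Motzkin's theorem, the projection of (8) has one inequality for each extreme nonnegative combination of its rows that cancels the continuous variables. Such a combination uses at most $n_c+1$ rows and is determined by its support up to scaling. By Cramer's rule, its weights can be chosen as integers of size at most $((n_c+1)\Delta)^{n_c}$.

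Combinations that use the last row of (8) are strict. All others have integer data and can be made strict by adding one to the right-hand side. Thus, $u\in\mathbb Z^p$ is the integer part of a solution of (8) if and only if
$$\hat Eu<\eta(x,y).$$
Here, $\eta$ is affine, and $\hat E$ is an integer matrix with $\hat m\le(m_y+1)^{n_c+1}$ rows and entries bounded by $\hat\Delta=((n_c+1)\Delta)^{n_c+1}$.

By the theorem of Doignon (1973), if finitely many convex sets in $\mathbb R^p$ have no common integer point, then the same holds for at most $2^p$ of them. For a set $I$ of at most $2^p$ rows, let $E^I$ consist of $\hat E_I$, the identity matrix, and its negative. This matrix has at most $2^{p+1}$ rows and defines bounded polyhedra. A feasible response $y$ is optimal if and only if there are such a set $I$ and a vector $\beta\in\mathbb Z^I$ with

$$\beta\ge\eta_I(x,y)-1\qquad\text{and}\qquad(\beta,T,\dots,T)\in\mathcal I(E^I).\tag{9}$$

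For necessity, take $I$ from Doignon's theorem and $\beta=\lceil\eta_I(x,y)\rceil-1$. For sufficiency, note that the integer part $u$ of a solution of (8) would satisfy $\hat E_Iu\le\beta$ and $\|u\|_\infty\le T$.

Now apply Proposition 5 to each $E^I$. Together with (9) and $Cx+Dy\ge b$, this writes $\mathcal R$ as a union of $J'$ sets, where
$$\log J'\le2^p\log(\hat m+1)+O(p^{10}2^p\log\log\hat\Delta).$$
After padding, each set is described by a rational polyhedron $Q_j$ and the same $2^p+r$ additional integer variables $(\beta,z)$. Only finitely many values of $(\beta,z)$ are needed, because $\eta$ is bounded on $\mathcal R$. We may thus intersect every $Q_j$ with a large box.

Finally, we use a logarithmic encoding of this union; see Vielma and Nemhauser (2011). Choose distinct vectors $\zeta_j\in\{0,1\}^{\lceil\log J'\rceil}$ and let
$$Q=\operatorname{conv}\bigcup_j\big(Q_j\times\{\zeta_j\}\big).$$
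Since the $\zeta_j$ are vertices of a cube, every point of $Q$ with an integer last block lies in some $Q_j\times\{\zeta_j\}$. Hence, $Q$ is a MILP reformulation with $2^p+r+\lceil\log J'\rceil$ additional integer variables. The bound follows from $\log\log\hat\Delta=O(n_c+\log\log\Delta)$. □

For the instances of Theorem 2 with $p\le(1-\varepsilon)\log\log U$, Theorem 6 gives $O(p^{10}2^p\log\log U)$. The two bounds thus differ by a factor of $O(p^{10}/\varepsilon)$. Since the upper bound is uniform in $p$, it also locates the point at which the binary expansion becomes optimal.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and $K\ge2$, and consider pure-integer followers that satisfy Assumption 1, $m_y\le L^K$, and $\log\Delta\le L^K$.*

(i) *Every such follower with $p\le(1-\varepsilon)\log L$ has a MILP reformulation with $O_K(L^{1-\varepsilon}\log^{11}L)$ additional integer variables.*

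(ii) *For all sufficiently large $U$ and all $n_x$, some such follower with $p\le\log L+O_\varepsilon(1)$ needs at least $(1-\varepsilon)L$ additional integer variables in every single-level reformulation.*

*Proof.* Part (i) follows from Theorem 6. Part (ii) follows from Theorem 3, whose instances satisfy both size restrictions once $U$ is large. □

## 7. Conclusion

The Dantzig–Wolfe reformulation needs no new integer variables if the linking variables are binary. We showed that no exact mixed-integer convex description of the follower's responses retains this property for general integer linking variables, even for a knapsack follower with two item types. For pure-integer followers of size polynomial in $L$, the $L$ bits of the binary expansion can be replaced by far fewer general integer variables as long as $p\le(1-\varepsilon)\log L$. With $\log L+O_\varepsilon(1)$ follower variables and a large range $U$, at most an $\varepsilon$-fraction of them can be saved in the worst case.

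We did not optimize the factor $p^{10}$, and we do not know whether it can be removed. We also did not show that the dependence on the number of continuous variables in Theorem 6 is tight. For computations, the main open question is whether the multipliers of Theorem 4 can be generated on demand within a branch-and-cut method.
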